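# How Large Must a Validation Study Be? Debiased Inference for Many Mismeasured Pollutants without a Calibration Model

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Health effects of air pollution constituents are estimated from surrogate exposures, and the correction for measurement error usually rests on a small external validation study. Regression calibration must learn from this study how every true exposure depends on every surrogate. We show that this step can be omitted. We consider a main study of size $N$ and a validation study of size $n\le N$ from the same population. The outcome is linear in $d$ light-tailed, non-collinear terms, of which $s$ have nonzero coefficients. The error process may be nonlinear and densely correlated, provided that every linear combination of the terms has an attenuation factor above a positive constant. For linear terms with classical, Berkson or mixed errors, this is the usual rank condition. We construct an estimator with error of order $(N^{-1/2}+Bn^{-1/2})\{1+s\log(dn)/\sqrt n\}$, where $B$ bounds the combined effect of the terms, in the sub-Gaussian case with $s\log(dn)/n$ small. This rate is minimax when $s\ge3$, $d\ge s^3$ and $B$ is not too small. For fixed $B$, about $(s\log d)^2$ validation subjects are therefore necessary and sufficient for the parametric rate. If only the rank condition is assumed, the required number is of order $d$. For $s\log(dn)=o(\sqrt n)$ and nondegenerate variance, we also give confidence intervals whose coverage needs neither condition on the error process.

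# 1. Introduction

Fine particulate matter is a mixture, and both toxicology and regulation depend on knowing which of its constituents are harmful. Cohort studies assign exposures from ambient monitors, so all constituents are measured with error, and the errors are correlated. A harmless constituent can then inherit the effect of a harmful one. The standard remedy combines the main study (MS), which records outcomes and surrogate exposures, with an external validation study (EVS), which records true and surrogate exposures but no outcomes (Carroll et al., 2006).

This work is motivated by Xu et al. (2024), who combined regression calibration with double/debiased machine learning (Chernozhukov et al., 2018) in this design. They proved an error bound of order $N^{-1/2}+\delta_n$, where $\delta_n$ bounds the estimation errors of the calibration model and the other nuisance functions. For an unrestricted linear calibration model with $p$ pollutants, $\delta_n$ is at best of order $\min\{1,\sqrt{p/n}\}$, so the bound says nothing once $p\ge n$. Their application had 10,110 MS participants and only 117 validation person-months, and they singled out the size of the EVS as a limitation. We ask how large the EVS really has to be.

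Existing methods for many covariates fall into three groups.

The first treats high-dimensional errors-in-variables regression (Rosenbaum and Tsybakov, 2010; Loh and Wainwright, 2012). Belloni, Chernozhukov and Kaul (2017) obtained confidence intervals for additive errors with diagonal covariance, assuming that the regression of the exposure of interest on the other exposures is sparse.

The second uses surrogates as instruments, an idea that is classical in fixed dimension (Angrist and Krueger, 1992; Lee and Sepanski, 1995). Gautier and Tsybakov (2011) studied sparse estimation with many endogenous regressors. The root-$n$ intervals of Gold, Lederer and Tao (2020) and Belloni, Hansen and Newey (2022) require a sparse first stage or a sparse debiasing instrument. Pollutants that share sources and infiltration routes give little reason to expect such sparsity.

The third dispenses with the exposure model by weighting subjects so that their covariates are balanced (Javanmard and Montanari, 2014; Athey, Imbens and Wager, 2018; Gu et al., 2026). It needs true covariates and outcomes on the same subjects. In the MS/EVS design, the subjects whose true exposures can be balanced have no outcomes. The weights must be a function of the surrogates that stays balanced on *new* subjects, and balance within the EVS does not ensure this.

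In this paper, we construct such a function by one sequential pass through the validation data. It balances all true terms in the population at the rate $\sqrt{\log(dn)/n}$, with no sparsity or linearity in either the calibration model or the exposure model. The key condition is that every combination of true terms has a positive slope on the same combination of surrogates. We then derive the minimax rate in both sample sizes, and show that weakening the key condition to the rank condition raises the required EVS size from $(s\log d)^2$ to $d$. To our knowledge, these results are new.

Several tools are borrowed. The sequential update is the exponentiated gradient method of Kivinen and Warmuth (1997), with averaging as in Nemirovski et al. (2009). Its analysis follows the idea of Blackwell's (1956) approachability theorem, which Gupta et al. (2022) used for multicalibration. Deshpande et al. (2018) built debiasing weights sequentially for adaptively collected data. Our first lower bound adapts the sparse mixture argument of Cai and Guo (2017). The second is related to the many-instrument barrier of Mikusheva and Sun (2022).

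Section 2 presents the method and its properties. Section 3 determines the required size of the EVS, and Section 4 discusses limitations. Proofs are in the Supplementary Materials.

## 2. Methods

Let $X_1$ be the true exposure of interest, $\boldsymbol X_2$ the other true exposures, $\boldsymbol Z=(Z_1,\boldsymbol Z_2)$ their surrogates, and $\boldsymbol W$ error-free covariates. The MS contains $N$ independent copies of $(Y,\boldsymbol Z,\boldsymbol W)$. The EVS contains $n\le N$ further independent copies of $(\boldsymbol X,\boldsymbol Z,\boldsymbol W)$. As in Section 2.3 of Xu et al. (2024), one probability law governs both studies. Proposition 2 relaxes this.

### 2.1. The Model and the Attenuation Condition

We assume $Y=X_1\beta+g^*(\boldsymbol X_2,\boldsymbol W)+\xi$, where $g^*$ is a linear combination of known functions $\phi_2,\dots,\phi_d$, such as main effects and two-way interactions. Collect the true terms and the surrogate terms in
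$$U=(X_1,\phi_2(\boldsymbol X_2,\boldsymbol W),\dots,\phi_d(\boldsymbol X_2,\boldsymbol W))^T,\qquad V=(Z_1,\phi_2(\boldsymbol Z_2,\boldsymbol W),\dots,\phi_d(\boldsymbol Z_2,\boldsymbol W))^T.$$
If $E(\xi\mid\boldsymbol X,\boldsymbol W)=0$ and the error is nondifferential, then
$$Y=b^TU+\xi,\qquad E(V\xi)=0,\qquad \beta=b_1. \tag{1}$$
From here on, Eq. (1) is the model, and $V$ may be any fixed $d$-vector of functions of $(\boldsymbol Z,\boldsymbol W)$. We take all variables to have mean zero. This can be arranged by differencing disjoint pairs of subjects, which halves the sample sizes and removes the intercept and any constant bias in the surrogates.

Write $A=E(UV^T)$, $\Sigma=E(VV^T)$ and $\|v\|_\Sigma^2=v^T\Sigma v$. Since $E(VY)=A^Tb$, the usual *rank condition* for stable identification is
$$\sigma_{\min}(\Sigma^{-1/2}A\Sigma^{-1/2})\ge\rho, \tag{2}$$
where $\sigma_{\min}$ is the smallest singular value and $0<\rho\le1$. Our key condition, *positive attenuation*, is
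$$\operatorname{Cov}(v^TU,v^TV)\ge\rho\operatorname{Var}(v^TV)\quad\text{for all }v\in\mathbb R^d. \tag{3}$$
Thus every mixture index $v^TU$ has a regression slope of at least $\rho$ on its surrogate $v^TV$. Condition (3) implies (2). For the standard error models they coincide.

*Proposition 1.* Let $(\boldsymbol X,\boldsymbol W)=T+\epsilon_B$ and $(\boldsymbol Z,\boldsymbol W)=T+\epsilon_C$, where $T$ is latent and the Berkson error $\epsilon_B$ and classical error $\epsilon_C$ have mean zero and arbitrary covariance matrices. Then (2) and (3) are equivalent in each of the following cases:

(a) $T,\epsilon_B,\epsilon_C$ are uncorrelated and the terms are linear.

(b) $T,\epsilon_B,\epsilon_C$ are independent and the terms are polynomials of degree at most two.

*Proof.* Let $\phi$ be the vector of all terms. In case (a), $A=\operatorname{Var}\{\phi(T)\}$ directly. In case (b), $U$ and $V$ are independent given $T$, and each has conditional mean $\phi(T)$ plus a constant, so the same formula holds. Hence the matrix in (2) is symmetric and positive semidefinite, and its smallest singular value is its smallest eigenvalue. ∎

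### 2.2. Measurement Error Correction by Sequential Balancing

Let $e_j$ be the $j$-th coordinate vector. An instrument $Q=w^TV$ satisfies $E(QU)=Aw$ and $E(QY)=b^TAw$, so $w=A^{-1}e_1$ would give $E(QY)=\beta$. This vector is dense in general, and we do not try to estimate it. We look for any $w$ of bounded variance whose *imbalance* $\|Aw-e_1\|_\infty$ is small.

Let $B$ be an upper bound for $\|b\|_\Sigma$, and put
$$\ell=\log(dn),\qquad r=N^{-1/2}+Bn^{-1/2}.$$
We call $r$ the parametric rate. Write $\mathbb E_I$ for the average over a sample $I$, and $\|\cdot\|_{\max}$ for the largest absolute entry of a matrix. Given tuning constants $\alpha$ and $L$, the algorithm is as follows.

(1) Split the EVS into $I_1,I_2,I_3$ of size $m=\lfloor n/3\rfloor$, and the MS into $J_1,J_2$ of size $M=\lfloor N/2\rfloor$. Set $\eta=\sqrt{\ell/m}$.

(2) For each $j\le d$, start from $S_0=0\in\mathbb R^d$ and visit the subjects $t=1,\dots,m$ of $I_1$ in turn:
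$$w_t=\frac{\alpha}{\eta}\,\frac{\sinh(\eta S_{t-1})}{\sum_{k=1}^d\cosh(\eta S_{t-1,k})},\qquad S_t=S_{t-1}+e_j-U_t\,(V_t^Tw_t). \tag{4}$$
Here $\sinh$ acts coordinatewise. Put $\hat w_j=m^{-1}\sum_tw_t$, $Q_j=\hat w_j^TV$ and $Q=(Q_1,\dots,Q_d)^T$.

(3) With $H=(V^T,Q^T)^T$, compute a Dantzig-type pilot estimator (Candès and Tao, 2007),
$$\hat b\in\arg\min\big\{\|a\|_1:\ \|\mathbb E_{J_1}(HY)-\mathbb E_{I_2}(HU^T)a\|_\infty\le\lambda\big\},\qquad\lambda=L^2r\sqrt\ell .$$
Set $\hat b=0$ if the constraint set is empty.

(4) Compute the estimator and its variance estimate,
$$\hat\beta_{SB}=\hat b_1+\mathbb E_{J_2}(Q_1Y)-\mathbb E_{I_3}(Q_1\,\hat b^TU),\qquad
\hat\sigma^2=\frac{\widehat{\operatorname{Var}}_{J_2}(Q_1Y)}{M}+\frac{\widehat{\operatorname{Var}}_{I_3}(Q_1\,\hat b^TU)}{m}.$$

(5) Check whether
$$\|\mathbb E_{I_2}(QU^T)-I_d\|_{\max}\le L\eta\quad\text{and}\quad\max_j\mathbb E_{I_2}|Q_j|\le L. \tag{5}$$
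If so, report the interval $\hat\beta_{SB}\pm z\hat\sigma$, where $z$ is the normal quantile for the nominal level. Otherwise report the real line.

In Eq. (4), $S_t$ is the imbalance accumulated so far. The next subject is weighted using the surrogates of the terms that are currently most out of balance. Condition (3) ensures that this pushes the *true* terms back toward balance. Each $w_t$ is chosen before subject $t$ is seen, so the accumulated imbalance differs from its population counterpart only by a martingale. Each instrument costs $O(nd)$ operations.

### 2.3. Statistical Properties of $\hat\beta_{SB}$

Let $\|T\|_{\psi_\kappa}=\inf\{x>0:E\exp(|T/x|^\kappa)\le2\}$.

*Assumption 1.* Eq. (1) holds, and for a constant $K\ge1$:

(a) $b$ has at most $s\ge1$ nonzero entries, $\|b\|_\Sigma\le B\le1$, and $\|\xi\|_{\psi_2}\le K$.

(b) $\max_j\Sigma_{jj}\le K$, and the smallest eigenvalue of $\Sigma$ is at least $1/K$.

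(c) One of the following holds.

- Case (G): $\|v^TU\|_{\psi_2}$ and $\|v^TV\|_{\psi_2}$ are at most $K\|v\|_\Sigma$ for all $v$.
- Case (E): the same bounds hold with $\psi_1$ in place of $\psi_2$, all coordinates of $U$ and $V$ are bounded by $K$, and $\ell^3\le n$.

Case (E) is intended for interactions of bounded exposures. The largest eigenvalue of $\Sigma$ is unrestricted, so pollutants may share strong common sources.

Throughout, $\alpha\le\alpha_0(K,\rho)$ and $L\ge L_0(K,\rho,\alpha)$ are fixed positive constants. The positive constants $c$ and $C$ depend only on $K,\rho,\alpha,L$ and may change from line to line.

*Theorem 1.* Suppose that Assumption 1(b,c) and condition (3) hold, and that $\ell\le cn$. With probability at least $1-3/n$, for every $j\le d$,
$$\|A\hat w_j-e_j\|_\infty\le\frac C\alpha\sqrt{\frac\ell n},\qquad\|\hat w_j\|_\Sigma^2\le\frac{(\Sigma^{-1})_{jj}}{\rho^2}+C\alpha .$$
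Here $c$ and $C$ depend only on $K$ and $\rho$.

No sparsity is used in Theorem 1. The leading term of the variance bound equals the variance of the exact instrument when $A=\rho\Sigma$. The instruments involve no outcome, so they can be reused for other outcomes.

*Theorem 2.* Suppose that Assumption 1 and condition (3) hold, with $s\ell\le cn$ in case (G) or $s^2\ell\le cn$ in case (E). For every $x\ge1$,
$$P\Big\{|\hat\beta_{SB}-\beta|>Cx\,r\Big(1+\frac{s\ell}{\sqrt n}\Big)\Big\}\le\frac1{x^2}+\frac Cn .$$

For inference, the variance must not degenerate.

*Assumption 2.* There is a constant $c_0>0$ such that $\operatorname{Var}(qY)/N+\operatorname{Var}(q\,b^TU)/n\ge c_0r^2$ for every $q=v^TV$ with $\|v\|_\Sigma=1$.

This holds if $E(\xi\mid U,V)=0$, $E(\xi^2\mid U,V)$ is bounded below, and $B^2N=O(n)$. The last requirement covers the regime of Xu et al. (2024), in which $n/N$ has a positive limit. It also holds for any $N\ge n$ if $(Y,U,V)$ is Gaussian and $\operatorname{Var}(Y)$ and $\operatorname{Var}(b^TU)/B^2$ are bounded below.

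*Theorem 3.* Suppose that Assumptions 1 and 2 hold, $n\to\infty$ and $s\ell=o(\sqrt n)$. The following statements hold uniformly over the laws concerned.

(a) The interval of Step (5) has asymptotic coverage at least the nominal level, whether or not (2) or (3) holds.

(b) If (3) holds, the check (5) passes with probability tending to one, $\hat\sigma=O_P(r)$, and $(\hat\beta_{SB}-\beta)/\hat\sigma$ converges in distribution to $N(0,1)$.

Under the linear calibration model, the rate survives when the surrogates have different distributions in the two studies.

*Proposition 2.* Let the EVS law and $b$ satisfy the conditions of Theorem 2 in case (G), with $E(U\mid V)=\Theta V$. In the MS, let the $V_i$ be fixed, with $\mathbb E_{J_k}(VV^T)\succeq\Sigma/K$ for $k=1,2$. Let $Y_i=b^T\Theta V_i+\zeta_i$, where the $\zeta_i$ are independent and centered with $\|\zeta_i\|_{\psi_2}\le K$. Denote by $\hat\gamma_k$ the least squares coefficient of $Y$ on $V$ in $J_k$. In Steps (3) and (4), replace
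$$\mathbb E_{J_1}(HY)\ \text{ by }\ \mathbb E_{I_2}(H\,\hat\gamma_1^TV),\qquad \mathbb E_{J_2}(Q_1Y)\ \text{ by }\ \mathbb E_{I_3}(Q_1\,\hat\gamma_2^TV).$$
If $NB^2\ge d+\ell$, the conclusion of Theorem 2 holds.

## 3. The Required Size of the Validation Study

Fix $K\ge5$ and $\rho\le1/3$. For a class $\mathcal P$ of laws, define the minimax error
$$R(\mathcal P)=\inf\Big\{t:\ \inf_{\tilde\beta}\sup_{P\in\mathcal P}P(|\tilde\beta-\beta|>t)\le1/4\Big\},$$
where $\tilde\beta$ ranges over all estimators based on both studies. Let $\mathcal P_+$ contain the laws satisfying Assumption 1 in case (G) and condition (3). Define $\mathcal P_{\rm rank}\supset\mathcal P_+$ in the same way, with (2) in place of (3).

### 3.1. The Minimax Rate under Positive Attenuation

*Theorem 4.* If $s\ge3$, $d\ge s^3$, $s\ell\le cn$ and $\sqrt{s\ell/N}\le B\le1$, then, up to constants depending on $K$ and $\rho$,
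$$R(\mathcal P_+)\asymp\Big(\frac1{\sqrt N}+\frac B{\sqrt n}\Big)\Big(1+\frac{s\log d}{\sqrt n}\Big).$$

In this range, the parametric rate is attainable if and only if $n\gtrsim(s\log d)^2$, however large the MS is. The lower bound uses only Gaussian laws with a sparse linear calibration model and a known surrogate distribution. Knowing that the error process has this simple form would therefore not improve the rate.

### 3.2. The Rank Condition Alone

*Theorem 5.* (a) If $s\ge2$ and $d\ge C$, then for every $N$,
$$R(\mathcal P_{\rm rank})\ge cB\min\{1,\sqrt d/n\}.$$
This remains true over the subclass in which only $b_1$ and $b_2$ are nonzero, $\Sigma=I_d$, every $A_{jj}\ge1/2$, and $v^TAv\ge0$ for all $v$.

(b) If $d\ge s^3$ and $n\ge Cd$, then $R(\mathcal P_{\rm rank})\le Cr$.

For fixed $B>0$ and $n\to\infty$, the parametric rate under the rank condition thus requires $n\gtrsim d$, and uniform consistency requires $n/\sqrt d\to\infty$. Part (a) also shows why (3) must concern combinations of terms. The difficulty persists when every single pollutant is well measured and no combination has a negative attenuation factor.

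## 4. Discussion

Under positive attenuation, the validation study needs to be large relative to the complexity of the health effects, and the complexity of the error process does not affect the rate. This is so even when $d\gg n$ and the calibration model cannot be estimated consistently. Because only $E(V\xi)=0$ is used, the results also apply, after splitting the sample, to linear instrumental variable models satisfying (3). There they remove the need for a sparse first stage or a sparse debiasing instrument.

The results have limitations. The confounding function must be sparse in a given set of terms. Rough or high-order terms are attenuated more strongly, which makes $\rho$ small, so fully nonparametric confounding is not covered. Different surrogate distributions in the two studies are handled only under linear calibration, and only for estimation. The constants are not optimized, and we report no simulations or data analysis. In particular, we do not claim that 117 person-months are enough for the analysis of Xu et al. (2024). Survival and longitudinal outcomes are not treated.

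## Supplementary Materials

### S1. Preliminaries

If $\|T\|_{\psi_1}\le\sigma$, then $E|T|^k\le2k!\sigma^k$. Expanding the exponential gives
$$Ee^{xT}\le1+xET+4x^2\sigma^2\qquad(|x|\sigma\le1/2). \tag{S1}$$
Let $T_1,\dots,T_m$ be independent copies of $T$, with $\|T\|_{\psi_\kappa}\le\sigma$ and $\kappa\in\{1/2,1\}$. With probability at least $1-2e^{-t}$,
$$\Big|\frac1m\sum_iT_i-ET\Big|\le C\sigma\Big(\sqrt{\frac tm}+\frac{t^{1/\kappa}}m\Big). \tag{S2}$$
For $\kappa=1$ this is Bernstein's inequality. For $\kappa=1/2$, see Götze, Sambale and Sinulis (2021).

We also use $\|TT'\|_{\psi_{\kappa/2}}\le\|T\|_{\psi_\kappa}\|T'\|_{\psi_\kappa}$. Write $\|\cdot\|_{P,k}$ for the $L^k(P)$ norm. In both cases of Assumption 1,
$$\|U_k\,v^TV\|_{\psi_1}+\|v^TU\|_{P,8}+\|v^TV\|_{P,8}\le C\|v\|_\Sigma,\qquad\|v\|_\Sigma\le\sqrt K\|v\|_1,\qquad\|Y\|_{P,8}\le C. \tag{S3}$$

### S2. Proof of Theorem 1

Fix $j$. Let $E_{t-1}$ denote expectation given the first $t-1$ subjects, and put
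$$a_t=\|w_t\|_\Sigma,\qquad D_t=S_t-S_{t-1},\qquad\Phi_t=\sum_k\cosh(\eta S_{t,k}),\qquad\omega^2=(\Sigma^{-1})_{jj}\le K.$$
Then $E_{t-1}D_t=e_j-Aw_t$. By (S3), each $D_{t,k}$ has conditional $\psi_1$ norm at most $C(1+a_t)$. Since $\|w_t\|_1\le\alpha/\eta$, we have $\eta(1+a_t)\le\eta+\sqrt K\alpha$. For small $\alpha_0$ and $c$, (S1) therefore gives
$$E_{t-1}e^{\pm\eta D_{t,k}}\le1\pm\eta(e_j-Aw_t)_k+C_1\eta^2(1+a_t^2).$$
Multiply by $\frac12e^{\pm\eta S_{t-1,k}}$ and sum over $k$ and both signs. By Eq. (4), $\sinh(\eta S_{t-1})=(\eta/\alpha)\Phi_{t-1}w_t$, so
$$E_{t-1}\Phi_t\le\Phi_{t-1}\Big\{1+\frac{\eta^2}\alpha w_t^T(e_j-Aw_t)+C_1\eta^2(1+a_t^2)\Big\}.$$
The Cauchy–Schwarz inequality and condition (3) give
$$w_t^T(e_j-Aw_t)\le\omega a_t-\rho a_t^2\le\frac{\omega^2}{2\rho}-\frac\rho2a_t^2 .$$
Hence $E_{t-1}\Phi_t\le\Phi_{t-1}e^{\Gamma_t}$, with the predictable exponent
$$\Gamma_t=\frac{\eta^2}\alpha\Big\{\frac{\omega^2}{2\rho}+C_1\alpha-\Big(\frac\rho2-C_1\alpha\Big)a_t^2\Big\}.$$
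Take $\alpha_0\le\rho/(4C_1)$. The process $\Phi_t\exp(-\sum_{i\le t}\Gamma_i)$ is a nonnegative supermartingale starting at $d$. Let $\bar a=m^{-1}\sum_ta_t^2$, and recall that $m\eta^2=\ell\ge\log d$. By Markov's inequality, with probability at least $1-e^{-2\ell}$,
$$\log\Phi_m+\frac\ell\alpha\Big(\frac\rho2-C_1\alpha\Big)\bar a\le\frac\ell\alpha\Big\{\frac{\omega^2}{2\rho}+(C_1+3)\alpha\Big\}. \tag{S4}$$
Both terms on the left are nonnegative. Dropping the first gives $\bar a\le\omega^2/\rho^2+C\alpha$. Since $\|\hat w_j\|_\Sigma^2\le\bar a$ by convexity, the variance bound follows. Dropping the second, and using $\eta\|S_m\|_\infty\le\log(2\Phi_m)$, gives
$$\|S_m\|_\infty/m\le C\eta/\alpha .$$

It remains to pass to the population. With $\tilde D_t=D_t-E_{t-1}D_t$,
$$e_j-A\hat w_j=\frac{S_m}m-\frac1m\sum_t\tilde D_t .$$
By (S1), $E_{t-1}\exp(\pm\eta\tilde D_{t,k})\le\exp(C\eta^2a_t^2)$. Apply Markov's inequality to the $2d$ resulting exponential supermartingales. With probability at least $1-2de^{-3\ell}$,
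$$\eta\Big\|\sum_t\tilde D_t\Big\|_\infty\le3\ell+C\ell\bar a .$$
On the event (S4) the right side is at most $C\ell$, so $\|e_j-A\hat w_j\|_\infty\le C\eta/\alpha$. The failure probability summed over $j$ is at most $de^{-2\ell}+2d^2e^{-3\ell}\le3/n$. ∎

### S3. Proofs of Theorems 2 and 3 and Proposition 2

Expectations and norms involving $Q$ or $\hat b$ are taken with the training samples $I_1,I_2,J_1$ held fixed. Let $h=\hat b-b$, and let $\mathcal C$ be the event that the check (5) passes.

*Step 1: concentration.* Under Assumption 1 and $\ell\le cn$, the following event $\mathcal G$ has probability at least $1-C/n$. For all $j,k\le d$ and $i\le2d$,
$$c\|Q_j\|_{P,2}\le\mathbb E_{I_2}|Q_j|\le2\|Q_j\|_{P,2}, \tag{S5}$$
$$|(\mathbb E_{I_2}-E)(H_iU_k)|\le C\eta\|H_i\|_{P,2}, \tag{S6}$$
$$|\mathbb E_{J_1}(H_iY)-\mathbb E_{I_2}(H_i\,b^TU)|\le Cr\sqrt\ell\,\|H_i\|_{P,2}. \tag{S7}$$
The constants here depend only on $K$.

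To see this, condition on $I_1$, so that each $H_i$ is a fixed linear form in $V$. Apply (S2) with $t=3\ell$ and a union bound. The second term of (S2) is dominated by the first, because $\ell\le n$ in case (G) and $\ell^3\le n$ in case (E). For (S5), Hölder's inequality gives $EQ_j^2\le(E|Q_j|)^{2/3}(EQ_j^4)^{1/3}$, so $E|Q_j|\ge c\|Q_j\|_{P,2}$ by (S3). For (S7), the two averages have the same mean by Eq. (1), and the relevant Orlicz norms of $Y$ and $b^TU$ are at most $C$ and $KB$.

*Step 2: consequences of the check.* On $\mathcal G\cap\mathcal C$, (S5) gives $\max_i\|H_i\|_{P,2}\le CL$. Then (S6) gives
$$\|\hat w_1\|_\Sigma\le C,\qquad\|A\hat w_1-e_1\|_\infty\le C\eta. \tag{S8}$$
By (S7), $b$ is feasible in Step (3) when $L_0$ is large. Thus $\|\hat b\|_1\le\|b\|_1$. Writing $\mathcal S$ for the support of $b$, we obtain
$$\|h\|_1\le2\|h_{\mathcal S}\|_1,\qquad\|\mathbb E_{I_2}(HU^T)h\|_\infty\le2\lambda. \tag{S9}$$
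The rows belonging to $Q$, together with (5), give $\|h\|_\infty\le2\lambda+L\eta\|h\|_1$. Also $\|h\|_1\le2s\|h\|_\infty$. If $4sL\eta\le1$, it follows that
$$\|h\|_1\le Cs\lambda. \tag{S10}$$
Condition (3) has not been used so far. When it holds, Theorem 1, (S5) and (S6) show that $P(\mathcal G\cap\mathcal C)\ge1-C/n$ for large $L_0$.

*Step 3: the wider range in case (G).* Suppose that (3) holds and $s\ell\le cn$. We show that (S10) still holds, outside an event of probability $C/n$. Let $\hat A=\mathbb E_{I_2}(UV^T)$ and $k=\lceil C_2s\rceil$ for a large constant $C_2$.

For each support of size $\min(k,d)$, take a $1/4$-net of the $\|\cdot\|_\Sigma$-unit sphere with at most $9^k$ points. By (S2) with $t=Ck\ell$, with probability at least $1-C/n$,
$$|v^T(\hat A-A)v|\le C\sqrt{k\ell/n}\,\|v\|_\Sigma^2\le\frac\rho2\|v\|_\Sigma^2$$
for all $k$-sparse $v$. So $G=\hat A-\rho\Sigma/2$ satisfies $v^TGv\ge0$ for such $v$, and $G_{jj}\le C_3$ for a constant $C_3$ depending only on $K$.

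We extend this to $h\ne0$ by Maurey's sampling argument, as in Oliveira (2016). Let $\bar v$ be the average of $k$ independent vectors, each equal to $\|h\|_1\operatorname{sign}(h_j)e_j$ with probability $|h_j|/\|h\|_1$. Then
$$0\le E\,\bar v^TG\bar v\le(1-1/k)\,h^TGh+C_3\|h\|_1^2/k .$$
By (S9), $\|h\|_1^2\le4s\|h\|_2^2\le4sK\|h\|_\Sigma^2$. Using the rows of (S9) belonging to $V$,
$$2\lambda\|h\|_1\ge h^T\hat Ah\ge\Big(\frac\rho{8sK}-\frac{C_3}{k-1}\Big)\|h\|_1^2\ge\frac\rho{16sK}\|h\|_1^2 .$$
This proves (S10).

*Step 4: proof of Theorem 2.* Since $E(Q_1Y)=b^TA\hat w_1$, we have $\hat\beta_{SB}-\beta=T_1+T_2$, where
$$T_1=(\mathbb E_{J_2}-E)(Q_1Y)-(\mathbb E_{I_3}-E)(Q_1\,b^TU),$$
$$T_2=h^T(e_1-A\hat w_1)-(\mathbb E_{I_3}-E)(Q_1\,h^TU).$$
Condition on training samples for which (S8) and (S10) hold. By (S3),
$$\sigma^2:=ET_1^2\le Cr^2,\qquad ET_2^2\le C\eta^2\|h\|_1^2\le Cr^2s^2\ell^2/n .$$
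Chebyshev's inequality completes the proof. ∎

*Step 5: proof of Theorem 3.* Here $4sL\eta\le1$ eventually. Condition on any training samples in $\mathcal G\cap\mathcal C$. Steps 2 and 4 give $T_2=o_P(r)$.

By (S8), $E(Q_1U_1)\ge1/2$ eventually, so $\|\hat w_1\|_\Sigma\ge c$. Assumption 2 then gives $\sigma\asymp r$. The third absolute moments of the independent summands of $T_1$ add up to at most $C(N^{-2}+B^3n^{-2})\le Cr^3n^{-1/2}$. By the Berry–Esseen theorem, $T_1/\sigma$ converges to $N(0,1)$.

By (S3), the sample variances of $Q_1Y$ and $Q_1b^TU$ have errors $O_P(N^{-1/2})$ and $O_P(B^2n^{-1/2})$. Replacing $b$ by $\hat b$ changes $\hat\sigma$ by $O_P(\|h\|_1/\sqrt n)=o_P(r)$. Hence $\hat\sigma/\sigma\to1$ in probability.

All these bounds are uniform over $\mathcal G\cap\mathcal C$. Outside $\mathcal C$ the interval is the real line, and $P(\mathcal G)\to1$. This proves (a). Under (3), $P(\mathcal G\cap\mathcal C)\to1$, which proves (b). ∎

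*Step 6: proof of Proposition 2.* Let $\gamma=\Theta^Tb$, so that $\Sigma\gamma=A^Tb$ and $\|\gamma\|_\Sigma\le\|b^TU\|_{P,2}\le CB$. For fixed $w$, the variable $w^T\Sigma(\hat\gamma_k-\gamma)$ is a linear combination of the $\zeta_i$. Its squared coefficients sum to
$$M^{-1}w^T\Sigma\{\mathbb E_{J_k}(VV^T)\}^{-1}\Sigma w\le K\|w\|_\Sigma^2/M .$$
It is therefore sub-Gaussian at scale $C\|w\|_\Sigma/\sqrt N$. Since $NB^2\ge d+\ell$, it follows that $E\|\hat\gamma_k\|_\Sigma^2\le CB^2$. A net argument also gives $\|\hat\gamma_k\|_\Sigma\le CB$ with probability at least $1-C/n$.

For $q=w^TV$,
$$\mathbb E_{I_{k+1}}(q\,\hat\gamma_k^TV)-b^TAw=(\mathbb E_{I_{k+1}}-E)(q\,\hat\gamma_k^TV)+w^T\Sigma(\hat\gamma_k-\gamma).$$
With $k=1$, this identity and (S2) give (S7). With $k=2$, it gives $ET_1^2\le Cr^2$. The MS enters Steps 1–4 in no other way. ∎

### S4. Proof of Theorem 4

If $d\ge n$, then $\ell\le2\log d$. If $s^3\le d<n$, then $s\ell\le C\sqrt n$. So Theorem 2 gives the upper bound.

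For the lower bound we use Le Cam's method. Suppose that two mixtures of laws in the class, each with a constant value of $\beta$, give data distributions within total variation distance $1/4$. Then $R$ is at least half the difference between the two values.

All our laws have $V\sim N(0,I_d)$, $U=AV+\varepsilon$ and $Y=b^TU+\xi$, with $V,\varepsilon,\xi$ independent and centered Gaussian. Put $B_0=B/2$ and $\nu=\sqrt{n/N}$, so that $B_0+\nu\asymp r\sqrt n$. Let $c_1>0$ be a small absolute constant. The null law $P_0$ has
$$A=I_d,\qquad\varepsilon\sim N(0,I_d),\qquad b=B_0e_2,\qquad\operatorname{Var}\xi=2-B_0^2 .$$
Under $P_0$, $\beta=0$ and $Y\mid V\sim N(B_0V_2,2)$.

*First alternative.* Let $x=c_1/\sqrt n$, $A=I_d-xe_2e_1^T$, $\varepsilon\sim N(0,I_d)$ and $b=(B_0+\nu)xe_1+B_0e_2$. Then $A^Tb=B_0e_2+\nu xe_1$. Choose $\operatorname{Var}\xi$ so that $\operatorname{Var}(Y\mid V)=2$. The Kullback–Leibler divergence of the full data from the null is $nx^2/2+N\nu^2x^2/4\le c_1^2$, while $\beta\asymp r$.

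*Second alternative.* Let $\mathcal T$ be a uniformly random subset of $\{3,\dots,d\}$ of size $k=s-2$, and let
$$\theta=\sqrt{c_1(\log d)/n}\ \sum_{j\in\mathcal T}e_j .$$
Then $\|\theta\|_2^2\le c_1$. Set
$$A=I_d-e_2\theta^T-\theta e_1^T,\qquad\beta=(B_0+\nu)\|\theta\|_2^2,\qquad b=\beta e_1+B_0e_2+(B_0+\nu)\theta .$$
Direct calculation gives $A^Tb=B_0e_2+\nu\theta$ and $\beta\asymp rs\log d/\sqrt n$. Let $\varepsilon$ have independent coordinates of variance one, except that $\operatorname{Var}\varepsilon_2=1-\|\theta\|_2^2$. Choose $\operatorname{Var}\xi$ so that $\operatorname{Var}(Y-B_0V_2)=2$.

*Membership in $\mathcal P_+$.* For small $c_1$, both alternatives have $\|A-I_d\|_{\rm op}\le1/2$, which gives (3). The condition $B\ge\sqrt{s\ell/N}$ gives $\nu x\le c_1B$ and $\nu\|\theta\|_2\le\sqrt{c_1}B$, so $\|b\|_2\le B$. Also $\operatorname{Var}\xi\in[1/2,2]$, and the tail conditions hold with $K=5$.

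*Distance for the second alternative.* Let $f_i$ be the $N(0,I+\Delta_i)$ density, with $\|\Delta_i\|_{\rm op}\le1/4$, and let $f_0$ be the standard normal density. Gaussian integration gives
$$\int f_1f_2/f_0=\det(I-\Delta_1\Delta_2)^{-1/2}.$$
Take two independent draws $\theta,\tilde\theta$ and put $t=\theta^T\tilde\theta\in[0,c_1]$. We compute the null expectation of the product of their likelihood ratios.

For a validation subject, let $D=U-V$. The blocks $(D_2,V_{3:d})$, $(V_1,D_{3:d})$ and $(D_1,V_2)$ are independent under the null and under these alternatives.

- The first block has standard normal margins and cross-covariance $-\theta$. It contributes $(1-t)^{-1}$.
- In the second, $D_{3:d}\mid V_1\sim N(-\theta V_1,I)$. It contributes $Ee^{tV_1^2}=(1-2t)^{-1/2}$.
- The third contributes one.

For an MS subject, $(Y-B_0V_2)/\sqrt2$ and $V$ have standard normal margins and cross-covariance $\nu\theta/\sqrt2$. This contributes $(1-\nu^2t/2)^{-1}$.

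The product over all subjects is at most $e^{5nt}=d^{5c_1|\mathcal T\cap\tilde{\mathcal T}|}$. The moment generating function of a hypergeometric variable is at most that of the corresponding binomial variable (Hoeffding, 1963). The chi-squared divergence of the mixture from the null therefore satisfies
$$1+\chi^2\le\exp\Big\{\frac{k^2}{d-2}(d^{5c_1}-1)\Big\}\le\exp\{2d^{-1/3}(d^{5c_1}-1)\}.$$
The right side tends to one as $c_1\to0$, uniformly in $d$. For small $c_1$, both alternatives are thus within total variation distance $1/4$ of the null, and
$$R(\mathcal P_+)\ge cr\max\{1,s\log d/\sqrt n\}.\qquad∎$$

### S5. Proof of Theorem 5

*Part (a).* We use Gaussian laws of the form in S4. Let $k=d-2$, let $e_\pm=(e_1\pm e_2)/\sqrt2$, and let $\Lambda$ be the projection onto the last $k$ coordinates. Draw $\theta\sim N(0,\Lambda/k)$, and put $\delta=\min\{1,\sqrt k/n\}/16$. For $x\in\{0,\delta\}$, define
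$$a_x=e_--xe_+,\qquad A_x=I_d-e_-e_-^T+a_x\theta^T-\theta a_x^T,\qquad b_x=B_0(e_++xe_-).$$
Let $\varepsilon\sim N(0,3I_d-a_xa_x^T)$ and $\operatorname{Var}\xi=2-3\|b_x\|_2^2$.

Since $a_x^Tb_x=\theta^Tb_x=0$, we have $A_x^Tb_x=B_0e_+$ and $\operatorname{Var}(Y\mid V)=2$. The law of the MS therefore depends on neither $x$ nor $\theta$. The two values of $\beta$ differ by $B_0\delta/\sqrt2$.

The symmetric part of $A_x$ is $I_d-e_-e_-^T$, which is positive semidefinite with diagonal entries at least $1/2$. If $x=0$ and $\|\theta\|_2=1$, then $A_x$ acts as $\left(\begin{smallmatrix}0&1\\-1&1\end{smallmatrix}\right)$ on the span of $e_-$ and $\theta$, and as the identity on its orthogonal complement. Its singular values are then $1$ and $(\sqrt5\pm1)/2$.

If $\|\theta\|_2\in[0.9,1.1]$, then $A_x$ differs from such a matrix by $\big\|\|\theta\|_2a_x-e_-\big\|_2\le0.17$ in operator norm. Its singular values then lie in $[0.4,1.8]$, and the law belongs to the stated subclass. For large $d$, this event has prior probability at least $0.95$.

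Now condition on the validation surrogates $V_1,\dots,V_n$, and integrate over $\theta$. The residuals
$$U_i-(I_d-e_-e_-^T)V_i=a_x\theta^TV_i-\theta\,a_x^TV_i+\varepsilon_i$$
are jointly centered Gaussian, with a covariance matrix $\Omega_x\succeq I$. Writing $\Pi=a_xa_x^T$, the $(i,j)$ block of $\Omega_x$ is
$$3I_d1_{i=j}+\Big(\frac{V_i^T\Lambda V_j}k-1_{i=j}\Big)\Pi-\frac{\Pi V_jV_i^T\Lambda}k-\frac{\Lambda V_jV_i^T\Pi}k+\frac{V_i^T\Pi V_j}k\Lambda .$$
The last four terms are linear in $\Pi$ and occupy disjoint sets of entries.

Replace $\Pi$ by $\Delta=a_\delta a_\delta^T-a_0a_0^T$, whose Frobenius norm satisfies $\|\Delta\|_F\le2\delta$. The expected squared Frobenius norms of the four terms are at most $2$, $1$, $1$ and $4$ times $\|\Delta\|_F^2/k$. Hence
$$E\|\Omega_\delta-\Omega_0\|_F^2\le32n^2\delta^2/k\le1/8 .$$
The two Kullback–Leibler divergences between these conditional laws add up to
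$$\tfrac12\operatorname{tr}\{(\Omega_\delta-\Omega_0)\Omega_0^{-1}(\Omega_\delta-\Omega_0)\Omega_\delta^{-1}\}\le\tfrac12\|\Omega_\delta-\Omega_0\|_F^2 .$$
The divergence between the two mixtures is therefore at most $1/16$. By Pinsker's inequality, their total variation distance is below $0.18$.

Suppose that $R(\mathcal P_{\rm rank})<B_0\delta/(2\sqrt2)$. Then there are tests of $x=0$ against $x=\delta$ whose total error probability is at most $2(0.25+0.05)=0.6$, up to an arbitrarily small amount. Every test has total error probability at least $0.82$, a contradiction.

*Part (b).* Use half of the EVS to regress $U$ on $V$ by least squares, and let $\tilde V$ be the resulting linear predictor. Put $\bar A=\Sigma^{-1/2}A\Sigma^{-1/2}$, so that $\|\bar A\|_{\rm op}\le C$. Write $\tilde V=\Sigma^{1/2}\bar\Theta\Sigma^{-1/2}V$.

Apply (S2) on nets of the unit sphere to the sample second moments of $\Sigma^{-1/2}U$ and $\Sigma^{-1/2}V$. When $n\ge Cd$, this gives $\|\bar\Theta-\bar A\|_{\rm op}\le\rho/4$ with probability at least $1-Ce^{-cn}$. Condition on this event.

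For $u=\Sigma^{1/2}v$, condition (2) gives
$$\tfrac34\rho\|v\|_\Sigma\le\|v^T\tilde V\|_{P,2}=\|\bar\Theta^Tu\|_2\le C\|v\|_\Sigma .$$
Moreover,
$$E\{(v^TU)(v^T\tilde V)\}=\langle\bar A^Tu,\bar\Theta^Tu\rangle\ge\|\bar\Theta^Tu\|_2^2-\tfrac\rho4\|u\|_2\|\bar\Theta^Tu\|_2\ge\tfrac23\|\bar\Theta^Tu\|_2^2 .$$
After division by a constant, $\tilde V$ thus satisfies Assumption 1 and condition (3), with constants depending only on $K$ and $\rho$. Apply Theorem 2 to the remaining data with $\tilde V$ in place of $V$. Since $s^3\le d\le n$, we have $s\ell\le C\sqrt n$, and the error is of order $r$. ∎
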